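\documentclass[aps,12pt,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\ox}{\otimes}
\newcommand{\1}{\openone}
\newcommand{\mc}{\mathcal}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}
\newcommand{\avg}[1]{\langle#1\rangle}

\begin{document}

\title{Reliability Function of Quantum Information Decoupling\\ with a Catalyst of Bounded Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Li and Yao found the reliability function of catalytic quantum information decoupling for cost rates $r$ below a critical value. For $n$ copies of a state, their protocol uses a catalyst of roughly $2^{2nr}$ qubits. We show that, for every finite-dimensional state, their exponent $E_l$ is attained with only $2^{nE_l}$ catalyst qubits. This is optimal as a statement about all states: for each $\eta\in(0,1)$ there are a rate and an open set of two-qubit states for which $2^{(1-\eta)nE_l}$ qubits give exactly the catalyst-free exponent, and that exponent is smaller than $E_l$. So catalysis does change the reliability function, which answers a question of Li and Yao.

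Below explicit critical values, we also obtain exact single-letter formulas in three settings: for every state, if the remaining system must be maximally mixed on its support; without a catalyst, if the system to be decoupled is maximally mixed; and for every catalyst size $2^{nc}$, for a class of symmetric states. For general states and small catalysts we obtain only bounds.
\end{abstract}

\maketitle

\section{Introduction}
In \emph{quantum information decoupling}~\cite{HOW,ADHW,DBWR}, the holder of the $A$ part of a state $\rho_{RA}$ discards as few qubits as possible, so that what remains is nearly independent of $R$. In the catalytic version~\cite{ADJ,MBDRC}, an independent mixed state may be appended first. For many copies and vanishing error, the optimal cost is $\frac12I(R:A)_\rho$ qubits per copy in both versions.

The \emph{reliability function} is the best exponent with which the error can decay at a given cost rate $r$. Li and Yao~\cite{LY} proved that for catalytic decoupling it equals
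\begin{equation}\label{eq:El}
E_l(r):=\max_{0\le s\le1}s\Big(r-\frac12I_{1+s}(R:A)_\rho\Big)
\end{equation}
up to a critical rate. Their catalyst consists of about $2^{2nr}$ copies of $A^n$. The first open problem in their paper is to find the reliability function without a catalyst, and in particular to decide whether catalysis makes any difference.

In this paper, we limit the catalyst to $2^{nc}-1$ qubits and study the resulting reliability function $E(r,c)$. Thus $c=0$ means no catalyst. Our results are as follows.
\begin{enumerate}
\item For every state, the theorem of Li and Yao holds already with $c=E_l(r)$. This number is at most $r$, and it tends to zero as $r$ decreases to $\frac12I(R:A)_\rho$. For smaller $c$ we give single-letter lower and upper bounds (Theorems~\ref{thm:ach} and~\ref{thm:conv}).
\item The value $c=E_l(r)$ cannot be replaced by any fixed smaller fraction of it. On suitable open sets of two-qubit states, catalysts of that smaller size give no gain at all, while larger ones give a strict gain (Theorem~\ref{thm:plateau} and Corollary~\ref{cor:sharp}).
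\item Below a critical value, we find the exact catalyst-free reliability function when $\rho_A$ is maximally mixed, and for a class of symmetric states that we call labelled. The same formula is exact for every state if the remaining system must be maximally mixed on its support (Theorem~\ref{thm:zero}).
\item For labelled states, again below a critical value, we determine $E(r,c)$ for every $c$ (Theorem~\ref{thm:labelled}).
\end{enumerate}
We do not determine $E(r,c)$ for a general state when $c<E_l(r)$.

The main new ingredient is the converse. It compares the entropy that a protocol deposits in the remaining system on two different atypical inputs. If the reference can steer $A^n$ to both inputs, then the two amounts must nearly agree, unless the catalyst is large enough to hide the difference.

\emph{Relation to previous works.}
The theorem of~\cite{LY} was extended to von Neumann algebraic references in~\cite{LQZ}. Without a catalyst, Sharma~\cite{Sharma} gave achievable exponents. Berta, Cheng and Yao~\cite{BCY} found the low-rate exponent of the relative entropy averaged over Haar unitaries, and asked for a converse beyond that ensemble. Theorems~\ref{thm:zero}(b) and~\ref{thm:plateau} give such a converse for the states and rates they cover. The Haar ensemble under trace distance is treated in~\cite{CGLQ}. Yao~\cite{Yao} showed that catalysts do not change the strong converse exponent, in contrast with what we find for the reliability function.

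Our protocols use known ideas. Compression followed by a random unitary appears in~\cite{ADHW,MBDRC}. Flattening a state with an embezzling state~\cite{vDH} before decoupling appears in~\cite{BCR,MBDRC,AJ}. Our embezzling state is of the shift type of~\cite{LTW}, with the sine amplitudes known from optimal clocks~\cite{BDM}. The obstruction behind our converse is entanglement spread~\cite{HW,Harrow,BDHSW}, and the use of entropy to limit embezzlement goes back to~\cite{vDH}.

Section~\ref{sec:pre} fixes the notation and Section~\ref{sec:main} states the results. Sections~\ref{sec:ach}, \ref{sec:conv} and~\ref{sec:exact} prove the achievability bound, the converse bound and the exact formulas. Section~\ref{sec:disc} lists what remains open.

\section{Preliminaries}\label{sec:pre}
\subsection{Notation and basic properties}
All spaces are finite-dimensional, and $\log$ has base $2$. We write $\pi_A$ for the maximally mixed state on $A$, and $\pi^{(j)}$ for that on $j$ qubits. The symbol $\|\cdot\|$ denotes the operator norm or the norm of a vector. Identity factors are often omitted. We fix a state $\rho_{RA}$ and restrict $R$ and $A$ to the supports of its marginals, so that $\rho_R,\rho_A>0$. We assume $d:=|A|\ge2$.

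Let $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$, and let $P=\sqrt{1-F^2}$ be the purified distance. We use the following standard facts~\cite{Tom}. The distance $P$ is a metric, contracts under channels, and satisfies $P^2\le(\ln2)D$, where $D$ is the relative entropy. By Uhlmann's theorem, every purification of $\rho$ on a large enough space is within $\sqrt2P(\rho,\sigma)$ in norm of a purification of $\sigma$. For $X\ge0$ we have $X_{AB}\le|B|X_A\ox\1_B$, and $X\le v\,\mc E(X)$ for a pinching $\mc E$ with $v$ blocks. Also,
\begin{equation}\label{eq:holder}
\tr(CXC^*)^{1+s}\le\|C\|^{2+2s}\tr X^{1+s}\qquad(s\ge0).
\end{equation}

The action of the symmetric group on $A^n$ has at most $(n+1)^d$ isotypic projections $Q_x$. By Schur--Weyl duality (see~\cite{Hayashi}), they commute with $\beta^{\ox n}$ for every state $\beta$ on $A$, and
\begin{equation}\label{eq:SW}
\|Q_x\beta^{\ox n}\|\le g_n/\tr Q_x,\qquad g_n:=(n+1)^{d^2}.
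\end{equation}

\subsection{Quantum entropies, tilted states and steering}
For $s>0$, the sandwiched R\'enyi divergence~\cite{MDSFT,WWY} is
\[
D_{1+s}(\rho\|\sigma)=\frac1s\log\tr\big(\sigma^{-\frac s{2+2s}}\rho\,\sigma^{-\frac s{2+2s}}\big)^{1+s}.
\]
Dropping the subscript $\rho$, we put
\[
I_{1+s}(R:A)=\min_{\beta_A}D_{1+s}(\rho_{RA}\|\rho_R\ox\beta_A),\qquad
H^\downarrow_{1+s}(A|R)=-D_{1+s}(\rho_{RA}\|\rho_R\ox\1_A).
\]
The functions $sI_{1+s}(R:A)$ and $-sH^\downarrow_{1+s}(A|R)$ are convex and differentiable in $s$~\cite{HT}. We write $H(\tau)$ for the von Neumann entropy, and $H_\alpha(A)$ for the R\'enyi entropy of $\rho_A$. For real $\ell$,
\begin{equation}\label{eq:source}
\sup_{t\ge0}t\big(\ell-H_{\frac1{1+t}}(A)\big)=\min\{D(\tau\|\rho_A):H(\tau)\ge\ell\},
\end{equation}
where $\tau$ ranges over states that are functions of $\rho_A$, and $\min\emptyset=\infty$. This is the minimax theorem applied to $D(\tau\|\rho_A)+t(\ell-H(\tau))$.

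A \emph{tilt} is a pair $(s,Y)$, where $s\ge0$ and $Y$ is a Hermitian operator on $R$ commuting with $\rho_R$. It defines
\[
M=2^{\frac{Y-s\log\rho_R}{2+2s}},\quad X=M\rho_{RA}M,\quad
\Phi(s,Y)=\log\tr X^{1+s},\quad \theta_{RA}=2^{-\Phi}X^{1+s}.
\]
With $\avg O=\tr\theta_{RA}O$, and $\log X$ taken on the support, set
\[
h=\avg{2\log M+\log\rho_R-\log X},\qquad
e=\tfrac12\big(\avg{2\log M+s\log X}-\Phi\big).
\]
If $M$ commutes with $\rho_{RA}$, then $2e=D(\theta_{RA}\|\rho_{RA})$. The function $\Phi$ is smooth, because $X$ has the same nonzero spectrum as $\rho^{1/2}M^2\rho^{1/2}$, which is positive definite on the support of $\rho$. Direct calculation gives
\begin{equation}\label{eq:deriv}
\partial_s\Phi=-h,\qquad \frac{\mathrm d}{\mathrm da}\Phi(s,Y+aY')\Big|_{a=0}=\avg{Y'},\qquad
\Phi=\avg Y-sh-2e,
\end{equation}
for Hermitian $Y'$ commuting with $Y$ and $\rho_R$.

For $Y=0$ we write $h_s$ and $e_s$, and we denote the marginal $\theta_A$ by $\theta_s$. Then
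\begin{equation}\label{eq:Hs}
sH^\downarrow_{1+s}(A|R)=-\Phi(s,0)=sh_s+2e_s.
\end{equation}
The function $e_s$ is continuous and $e_0=0$. By convexity, $e_1>0$ unless $H^\downarrow_{1+s}(A|R)$ is constant on $0<s\le1$.

Finally, the \emph{steering cost} of a state $\tau$ on $A$ is
\[
\kappa(\tau)=\inf\Big\{\tfrac12\tr(\rho_Rf\log f):\ f_R\ge0,\ \tr_R(f_R\,\rho_{RA})=\tau\Big\},
\]
with $\kappa(\tau)=\infty$ if no such $f$ exists.

\section{Problem Statement and Main Results}\label{sec:main}
\subsection{Decoupling with a bounded catalyst}
A \emph{scheme} consists of a catalyst state $\sigma_{A'}$, an isometry $V:AA'\to A_1A_2$ and a target state $\omega_{A_1}$. Its \emph{cost} is $\log|A_2|$, its \emph{size} is $\log|A'|$, and its \emph{error} is
\[
P\big(\tr_{A_2}V(\rho_{RA}\ox\sigma_{A'})V^*,\ \rho_R\ox\omega_{A_1}\big).
\]

\begin{definition}
Let $P^{\rm dec}(\rho,k,N)$ be the infimum of the error over schemes of cost at most $k$ and size at most $N$. For $r>0$ and $c\ge0$,
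\[
E(r,c):=\limsup_{n\to\infty}\frac{-1}n\log P^{\rm dec}\big(\rho_{RA}^{\ox n},nr,2^{nc}-1\big).
\]
We write $E(r,\infty)$ when the size is unrestricted. We write $E^{\rm flat}(r)$ when the size is unrestricted and $\omega$ must be proportional to a projection.
\end{definition}

Pure ancillas can be absorbed into an unrestricted catalyst, so $E(r,\infty)$ is the function studied in~\cite{LY}. The main theorem there~\cite[Theorem~8]{LY} states that
\begin{equation}\label{eq:LY}
E_l(r)\le E(r,\infty)\le\sup_{s\ge0}s\Big(r-\frac12I_{1+s}(R:A)\Big),
\end{equation}
with equality throughout if $r\le R_{\rm critical}:=\frac12\frac{\mathrm d}{\mathrm ds}sI_{1+s}(R:A)|_{s=1}$.

\subsection{Main results}
Define
\begin{align}
E_*(r,c)&:=\sup_{0<s\le1,\ t\ge0}\frac s{s+t}\Big\{c+t\Big(r-\frac12H_{\frac1{1+t}}(A)+\frac12H^\downarrow_{1+s}(A|R)\Big)\Big\},\label{eq:Estar}\\
E_\pi(r)&:=\max_{0\le s\le1}s\Big(r-\frac12D_{1+s}(\rho_{RA}\|\rho_R\ox\pi_A)\Big).\label{eq:Epi}
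\end{align}
Taking $t=0$ gives $E_*(r,c)\ge c$. Letting $t\to\infty$ gives $E_*(r,0)\ge E_\pi(r)$, with equality if $\rho_A=\pi_A$. Our first theorem strengthens the achievability part of~\eqref{eq:LY}.

\begin{theorem}\label{thm:ach}
For every $\rho_{RA}$, $r>0$ and $c\ge0$,
\[
E(r,c)\ge\min\{E_l(r),E_*(r,c)\}.
\]
In particular, $E(r,c)=E_l(r)$ whenever $r\le R_{\rm critical}$ and $c\ge E_l(r)$. Moreover, the exponent $E_*(r,0)$ is achievable by unitaries on $A^n$ alone, with $\omega$ proportional to a projection.
\end{theorem}

The second theorem is a converse that depends on the size of the catalyst.

\begin{theorem}\label{thm:conv}
Let $(s,Y)$ be a tilt, and let $\tau$ be a state on $A$ with $H(\tau)-h>2r$. Then for every $c\ge0$,
\[
E(r,c)\le\max\{e,\ c+\kappa(\tau),\ c+\kappa(\theta_A)\}.
\]
\end{theorem}

We now turn to exact formulas. Some of them concern the following class.

\begin{definition}
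The state $\rho_{RA}$ is \emph{labelled} if there are projective measurements $\{Q_x\}$ on $A$ and $\{\Pi_x\}$ on $R$, and a compact group of unitaries $g_R\ox g_A$ commuting with $\rho_{RA}$, with two properties. First, $\Pi_x\rho_{RA}=Q_x\rho_{RA}\neq0$ for all $x$. Second, the operators commuting with every $g_A$ are exactly the linear combinations of the $Q_x$.
\end{definition}

Examples are pure states, maximally correlated states, and direct sums $\bigoplus_xp_x\rho^x_{R_xA_x}$ of Bell-diagonal states, where $R=\bigoplus_xR_x$ and $A=\bigoplus_xA_x$.

\begin{theorem}\label{thm:zero}
Suppose that $E_*(r,0)<e_1$.

(a) For every $\rho_{RA}$, we have $E^{\rm flat}(r)=E_*(r,0)$.

(b) If $\rho_A=\pi_A$, then $E(r,0)=E_\pi(r)$.

(c) If $\rho_{RA}$ is labelled, then $E(r,0)=E_*(r,0)$.
\end{theorem}

Both $E_*(r,0)$ and $E_l(r)$ are at most $\max\{0,r-\frac12I(R:A)\}$. So if $e_1>0$, the hypothesis holds at least for $r<\frac12I(R:A)+e_1$.

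The next theorem shows that even an exponentially large catalyst can be useless.

\begin{theorem}\label{thm:plateau}
Let $\kappa^*=\max\{\kappa(\pi_A),\sup_{0\le s\le1}\kappa(\theta_s)\}$. If $E_\pi(r)<e_1$, then
\[
E(r,c)=E_\pi(r)\qquad\text{for }0\le c\le E_\pi(r)-\kappa^*.
\]
\end{theorem}

\begin{corollary}\label{cor:sharp}
(a) Let $\rho_A=\pi_A$ and $0<E_\pi(r)<e_1$, and let $s$ be a maximizer in~\eqref{eq:Epi}. Then $E(r,0)<E(r,\infty)$ if and only if $\theta_s\ne\pi_A$.

(b) For every $\eta\in(0,1)$ there are a rate $r$ and a nonempty open set of two-qubit states on which $r<R_{\rm critical}$ and
\[
E(r,c)=E(r,0)<E(r,\infty)\qquad\text{for }0\le c\le(1-\eta)E_l(r).
\]
\end{corollary}

For labelled states we find the whole trade-off. Let $p_x=\tr\rho_AQ_x$. For a distribution $q$ and a real vector $u$, put $\tau_q=\sum_xq_xQ_x/\tr Q_x$ and $Y_u=\sum_xu_x\Pi_x$. Define
\begin{align}
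G(q,\ell)&:=\frac12\sup_{0\le s\le1,\ u}\Big\{s(2r-\ell)+\sum_xq_xu_x-\Phi(s,Y_u)\Big\},\label{eq:G}\\
W(r,c)&:=\inf_{q,q'}\max\Big\{G\big(q,H(\tau_{q'})\big),\ c+\tfrac12D(q\|p),\ c+\tfrac12D(q'\|p)\Big\}.\nonumber
\end{align}
Let $E_{\rm critical}$ be the infimum of $e$ over the tilts $(1,Y_u)$.

\begin{theorem}\label{thm:labelled}
Let $\rho_{RA}$ be labelled, and let $E_l(r)<E_{\rm critical}$. Then for every $c>0$,
\[
E(r,c)=\min\{E_l(r),W(r,c)\}.
\]
\end{theorem}

For a direct sum of Bell-diagonal states, $M$ commutes with $\rho_{RA}$. Minimizing $\frac12D(\theta_{RA}\|\rho_{RA})$ over the block weights then gives $E_{\rm critical}=-\frac12\log\sum_xp_x2^{-2e_1(\rho^x)}$. This is positive as soon as one block has two distinct nonzero eigenvalues.

\subsection{Applications to quantum state merging}
The proof of~\cite[Proposition~11]{LY} turns a scheme into a merging protocol whose shared entangled state purifies the catalyst, and conversely. Neither conversion increases the error or the cost. Hence $E(r,c)$ is also the reliability function of state merging with $nr$ qubits of communication and a shared pure state of at most $2^{nc}-1$ qubits per side. The case $c=0$ is merging without prior entanglement. By Remark~\ref{rem:ebits} below, the gap in Corollary~\ref{cor:sharp}(b) persists when unlimited maximally entangled states are added.

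\section{Proof of the Achievability Bound}\label{sec:ach}
\subsection{A decoupling lemma}
For $X\ge0$, write $Z_s(X)=\tr(\rho_R^{-\frac s{2+2s}}X\rho_R^{-\frac s{2+2s}})^{1+s}$, with $\rho_R^{\ox n}$ in place of $\rho_R$ for $n$ copies. The next lemma combines the concavity argument of~\cite{BCY} with the pinching estimate of~\cite{LY}. We need the extra freedom of a separate parameter $s$ for each term.

\begin{lemma}\label{lem:dec}
Let $\rho_{RA}=\sum_{x=1}^w\rho^x$ with $\rho^x\ge0$, let $A=A_1A_2$, and let $\rho_R$ have $v$ distinct eigenvalues. Then some unitary $U$ on $A$ satisfies
\[
P^2(\tr_{A_2}U\rho U^*,\rho_R\ox\pi_{A_1})\le C_{|A|}\sum_x\min_{0\le s\le1}\Big(\frac{|A|}{|A_2|^2}\Big)^sZ_s(\rho^x),
\]
where $C_d=vw\big(1+\ln(1+vwd^2)\big)$.
\end{lemma}

\begin{proof}
Let $m=|A_2|^2$ and $\mc T_U(X)=U^*(\tr_{A_2}(UXU^*)\ox\pi_{A_2})U$. On operators on $A$, this map is the Hilbert--Schmidt projection onto a subalgebra of dimension $d^2/m$. Its Haar average is unitarily covariant, so it has the form $X\mapsto aX+(1-a)\pi_A\tr X$. Comparing traces of the two maps gives $1+a(d^2-1)=d^2/m$, so $0\le a\le1/m$.

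For $\delta>0$ we have $\tr\mc T_U(\rho)\ln(\mc T_U(\rho)+\delta)=\tr\rho\ln(\mc T_U(\rho)+\delta)$. We average over $U$, use operator concavity and monotonicity of $\ln$, and let $\delta\to0$. With a bar denoting pinching by $\rho_R$, this gives
\begin{align*}
\mathbb E_U\,(\ln2)D(\mc T_U(\rho)\|\rho_R\ox\pi_A)
&\le\tr\rho\big[\ln(\rho/m+\rho_R\ox\pi_A)-\ln(\rho_R\ox\pi_A)\big]\\
&\le\tr\bar\rho\ln\Big(\1+\frac{vd}m\bar\rho\rho_R^{-1}\Big)\\
&\le\sum_x\tr\bar\rho^x\ln\Big(\1+\frac{vwd}m\bar\rho^x\rho_R^{-1}\Big).
\end{align*}
The second line uses $\rho\le v\bar\rho$. The third uses convexity of $X\mapsto\tr X\ln(\1+bX)$, $b>0$, on each eigenspace of $\rho_R$, with $\bar\rho=\frac1w\sum_xw\bar\rho^x$.

Since $\bar\rho^x\le d\rho_R\ox\1$, the operator added to $\1$ in the last line is at most $T=vwd^2$. For $0\le t\le T$ and $0\le s\le1$ we have $\ln(1+t)\le(1+\ln(1+T))t^s$. Pinching contracts Schatten norms, so $\tr(\bar\rho^x)^{1+s}\rho_R^{-s}\le Z_s(\rho^x)$. The claim follows from $P^2\le(\ln2)D$.
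\end{proof}

\subsection{Flattening with an embezzling catalyst}
\begin{proposition}\label{prop:oneshot}
Let $\{Q_x\}_{x=1}^w$ be a projective measurement on $A$, and let $p_x=\tr\rho_AQ_x$. Let $L\ge1$, $J\ge2$ and $k,\bar\ell,\ell_x\in[0,L]$ be integers with $\tr Q_x\le2^{\ell_x}$. Then
\begin{align*}
P^{\rm dec}(\rho,k+\log w,L+J)\le{}&\Big(C_{2^L}\sum_x\min_{0\le s\le1}2^{s(\ell_x-2k)}Z_s(Q_x\rho Q_x)\Big)^{1/2}\\
&+\frac\pi J\Big(\sum_xp_x(\ell_x-\bar\ell)^2\Big)^{1/2}.
\end{align*}
\end{proposition}

\begin{proof}
Let $a_i=\sqrt{2/J}\sin(\pi i/J)$ for $0<i<J$, and $a_i=0$ for all other integers $i$. Then $\sum_ia_i^2=1$ and $\sum_ia_ia_{i+1}=\cos(\pi/J)$. So a shift by one place moves $a$ by at most $\pi/J$ in norm. On $\bigoplus_{j=0}^{L+J-1}(\mathbb C^2)^{\ox j}$, which has dimension less than $2^{L+J}$, define the states
\[
\mu_l=\bigoplus_ja_{j-l}^2\,\pi^{(j)},\qquad 0\le l\le L.
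\]
They satisfy $1-F(\mu_l,\mu_{l'})=\frac12\sum_j(a_{j-l}-a_{j-l'})^2\le\pi^2(l-l')^2/(2J^2)$. Splitting $L-l$ qubits off each summand is an isometry on the support of $\mu_L$, and it maps $\mu_L$ to $\pi^{(L-l)}\ox\mu_l$.

Take $\mu_L$ as the catalyst. Record $x$ coherently in a register of dimension $w$. Controlled on $x$, embed the range of $Q_x$ in $\ell_x$ qubits, and append $L-\ell_x$ qubits split off the catalyst. This forms a system $\tilde A$ of $L$ qubits. After the register is discarded, the state is
\[
\sum_x\hat\rho^x\ox\mu_{\ell_x},\qquad\hat\rho^x=Q_x\rho Q_x\ox\pi^{(L-\ell_x)}.
\]
By joint concavity of $F$ and $P^2\le2(1-F)$, its distance from $(\sum_x\hat\rho^x)\ox\mu_{\bar\ell}$ is at most the second term in the claim.

Now apply Lemma~\ref{lem:dec} to $\sum_x\hat\rho^x$, whose marginal on $R$ is $\rho_R$, and discard $k$ qubits of $\tilde A$. Since $Z_s(\hat\rho^x)=2^{-s(L-\ell_x)}Z_s(Q_x\rho Q_x)$, this contributes the first term. The triangle inequality finishes the proof.
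\end{proof}

\subsection{Proof of Theorem~\ref{thm:ach}}
For any projection $Q$ on $A^n$, Eq.~\eqref{eq:holder} gives
\begin{equation}\label{eq:Z1}
Z_s(Q\rho^{\ox n}Q)\le2^{-nsH^\downarrow_{1+s}(A|R)}.
\end{equation}
Let $s'\in[0,1]$ and $\beta>0$ attain the maximum and the minimum that define $E_l(r)$. Suppose that $Q$ commutes with $\beta^{\ox n}$ and satisfies~\eqref{eq:SW}. Then~\eqref{eq:holder} with $C=Q(\beta^{\ox n})^{s'/(2+2s')}$ gives
\begin{equation}\label{eq:Z2}
(2^{-2nr}\tr Q)^{s'}Z_{s'}(Q\rho^{\ox n}Q)\le g_n2^{-2nE_l(r)}.
\end{equation}

Fix $s\in(0,1]$ and $t\ge0$, and let $E$ be the corresponding value in~\eqref{eq:Estar}. There is a unique $\ell$ with
\begin{equation}\label{eq:cross}
c+\frac t2\big(\ell-H_{\frac1{1+t}}(A)\big)=\frac s2\big(2r-\ell+H^\downarrow_{1+s}(A|R)\big),
\end{equation}
and the common value is $E$. Let $\gamma$ be the state proportional to $\rho_A^{1/(1+t)}$, so that
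\begin{equation}\label{eq:gamma}
\rho_A=2^{tH_{1/(1+t)}(A)}\gamma^{1+t}.
\end{equation}

\emph{The case $c>0$.} For large $n$, apply Proposition~\ref{prop:oneshot} to $\rho^{\ox n}$ and the isotypic projections, with $\bar\ell=\max\{0,\lceil n\ell\rceil\}$ and
\begin{equation}\label{eq:param}
k=\lfloor nr-\log w\rfloor,\quad L=\max\{k,\bar\ell,\lceil n\log d\rceil\},\quad J=\lfloor2^{nc}\rfloor-1-L.
\end{equation}
Then $L=O(n)$ and $C_{2^L}\le\poly(n)$.

If $\tr Q_x\le2^{n\ell}$, take $\ell_x=\bar\ell$. By~\eqref{eq:Z1} and~\eqref{eq:cross}, this $x$ contributes at most $\poly(n)2^{-2nE}$ to the first sum, and nothing to the second. Otherwise take $\ell_x=\lceil\log\tr Q_x\rceil$. By~\eqref{eq:Z2}, the contribution to the first sum is then at most $\poly(n)2^{-2nE_l(r)}$. For such $x$, Eqs.~\eqref{eq:SW} and~\eqref{eq:gamma} also give
\[
p_x\le g_n^t\,2^{-nt(\ell-H_{1/(1+t)}(A))}=g_n^t\,2^{-2n(E-c)}.
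\]
The total error is therefore at most $\poly(n)(2^{-nE}+2^{-nE_l(r)})$.

\emph{The case $c=0$.} We may assume $E>0$, so $\ell>0$. Put $j=\min\{n,\lceil n\ell/\log d\rceil\}$, and let $Q$ project onto eigenvectors for the $d^j$ largest eigenvalues of $\rho_A^{\ox n}$. Every omitted eigenvalue of $\gamma^{\ox n}$ is at most $2^{-n\ell}$. Hence~\eqref{eq:gamma} gives $\delta:=\tr(\1-Q)\rho_A^{\ox n}\le2^{-2nE}$.

Apply a unitary that maps the range of $Q$ onto $A^j\ox\ket0$. The resulting marginal $\rho'$ on $R^nA^j$ is the image of $Q\rho^{\ox n}Q$ plus a positive operator of trace $\delta$. The full state has fidelity at least $F(\rho^{\ox n},Q\rho^{\ox n}Q)=1-\delta$ with $\rho'\ox\proj0$.

Let $i=\lfloor nr/\log d\rfloor$. If $i\ge j$, discard $A^j$. Otherwise apply Lemma~\ref{lem:dec} to $\rho'$, with parameters $s$ and $0$ for its two terms, and discard $i$ copies of $A$. By~\eqref{eq:Z1} and~\eqref{eq:cross}, the total error is at most $\poly(n)2^{-nE}$. No ancilla is used, and the target is proportional to a projection.

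Optimizing over $s$ and $t$ proves the lower bounds. The stated equality follows from~\eqref{eq:LY}.\qed

\section{Proof of the Converse Bound}\label{sec:conv}
\subsection{One-shot bounds on the spectral shift}
Fix a scheme for $\rho_{RA}$ with cost at most $k$, size at most $N$ and error at most $\epsilon$. Put $\mc N(\tau)=\tr_{A_2}V(\tau\ox\sigma)V^*$. Write $\sigma=\sum_z\sigma_z\proj z$ with $\sigma_z>0$, and $\omega=\sum_y\omega_y\proj y$ in a basis of $A_1$. Each state $\tau$ on $A$ defines a distribution, and we consider the random variable $\Delta$ under it:
\[
\Pr\nolimits_\tau(z,y)=\sigma_z\bra y\tr_{A_2}V(\tau\ox\proj z)V^*\ket y,\qquad
\Delta=\log\frac{\sigma_z}{\omega_y}\in(-\infty,\infty].
\]
Let $\psi_{RAB}$ purify $\rho_{RA}$. Let $\chi=\sum_z\sqrt{\sigma_z}\ket z_{A'}\ket z_{B'}$, with $B'$ large enough, and let $\Psi=V(\psi\ox\chi)$. By Uhlmann's theorem, $\rho_R\ox\omega$ has a purification $\tilde\Psi$ on the same space with $\|\Psi-\tilde\Psi\|\le\sqrt2\epsilon$.

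\begin{lemma}\label{lem:filter}
For every unit vector $\varphi_{RAB}$, all operators $K_R$ and $K_B$, and every real $b$,
\[
\sqrt{\Pr\nolimits_{\varphi_A}[\Delta>b]}\le\|\varphi-K_RK_B\psi\|+\sqrt2\epsilon\|K_R\|\|K_B\|
+\sqrt{2^{k-b}\|K_R\rho_RK_R^*\|\tr K_B^*K_B}.
\]
\end{lemma}

\begin{proof}
Let $\Gamma_z$ project onto the vectors $\ket y$ with $\omega_y<\sigma_z2^{-b}$, and let $\Gamma=\sum_z\Gamma_z\ox\proj z_{B'}$. The left side equals $\|\Gamma V(\varphi\ox\chi)\|$. Replacing $\varphi$ by $K_RK_B\psi$, and then $\Psi$ by $\tilde\Psi$, costs the first two terms. It remains to bound $\|\Gamma K_RK_B\tilde\Psi\|^2$.

The vector $K_R\Gamma_z\tilde\Psi$ has marginal $K_R\rho_RK_R^*\ox\Gamma_z\omega$ on $RA_1$. So its marginal on $A_2BB'$ has norm at most $\|K_R\rho_RK_R^*\|\sigma_z2^{-b}$. Pairing this marginal with $\1_{A_2}\ox K_B^*K_B\ox\proj z$ gives at most $\sigma_z2^{k-b}\|K_R\rho_RK_R^*\|\tr K_B^*K_B$. Now sum over $z$.
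\end{proof}

The size of the catalyst enters only through part (c) of the next lemma.

\begin{lemma}\label{lem:mean}
Suppose that $\omega=\mc N(\rho_A)$. Let $\lambda$ be the least eigenvalue of $\rho_A$, let $b_0=k-2\log\lambda$, and define the linear functional
\[
S(\tau)=-\tr\mc N(\tau)\log\omega-H(\sigma)\tr\tau.
\]

(a) Every state $\tau$ satisfies $H(\tau)-k\le S(\tau)\le b_0$. In particular, $|S(\tau)|\le b_0$.

(b) Every state $\tau$ and real $b$ satisfy $S(\tau)\le b+(b_0+|b|)\Pr_\tau[\Delta>b]+2$.

(c) If $f_R\ge0$ and $\tau=\tr_R(f\rho_{RA})$ has trace at most $1$, then
\[
|S(\tau)-S(\rho_A)\tr\tau|\le3\epsilon(N+b_0+3)\sqrt{\|f\|}.
\]
\end{lemma}

\begin{proof}
Every subnormalized state $\tau$ satisfies $\mc N(\tau)\le\omega/\lambda$. So we may restrict $A_1$ to the support of $\omega$. For a state $\tau$ we have $S(\tau)=\mathbb E_\tau\Delta$.

Nonnegativity of the relative entropy and subadditivity give
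\[
-\tr\mc N(\tau)\log\omega\ge H(\mc N(\tau))\ge H(\tau)+H(\sigma)-k,
\]
which is the lower bound in (a). Let $\Omega=V(\rho_A\ox\sigma)V^*$. From $\Omega\le2^k\omega\ox\1$ we get $\Omega^{1/2}\omega^{-1}\Omega^{1/2}\le2^k\1$. Since $\tau\le\lambda^{-2}\rho_A^2$,
\[
\mathbb E_\tau2^\Delta=\tr V(\tau\ox\sigma^2)V^*\omega^{-1}\le\lambda^{-2}\tr\Omega^2\omega^{-1}\le2^{b_0}.
\]
Jensen's inequality completes (a). For (b), use $\mathbb E_\tau\Delta\le b+\int_b^\infty\Pr_\tau[\Delta>x]\,\mathrm dx$. The integrand is at most $\Pr_\tau[\Delta>b]$ for $x\le b_0$, and at most $2^{b_0-x}$ for $x>b_0$.

For (c), let $\Lambda=-\log\omega\ge0$. The rank of $\omega$ is at most $2^{k+N}|A|\le2^{k+N}/\lambda$. So for any subnormalized state $\tau'$, the weight of $\mc N(\tau')$ on eigenvalues of $\Lambda$ above $x$ is at most $2^{N+b_0-x}$. Integrating this tail bound gives
\[
\tr\mc N(\tau')\Lambda^2\le(N+b_0+3)^2.
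\]
With $O=f\ox\Lambda$, we have
\[
|S(\tau)-S(\rho_A)\tr\tau|=|\bra\Psi O\ket\Psi-\bra{\tilde\Psi}O\ket{\tilde\Psi}|
\le\sqrt2\epsilon\big(\|O\Psi\|+\|O\tilde\Psi\|\big).
\]
Since $f^2\le\|f\|f$, we get $\|O\Psi\|^2\le\|f\|\tr\mc N(\tau)\Lambda^2$ and $\|O\tilde\Psi\|^2\le\|f\|\tr\mc N(\rho_A)\Lambda^2$. This proves (c).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:conv}}
We first apply Lemma~\ref{lem:filter} to tilted states.

\begin{lemma}\label{lem:tilt}
Let $(s,Y)$ be a tilt.

(a) Suppose that, for infinitely many $n$, we have schemes for $\rho^{\ox n}$ with cost at most $nr$ and error at most $2^{-nE}$, where $E>e$. Then for every $\eta>0$, along these $n$,
\[
\Pr\nolimits_{\theta_A^{\ox n}}[\Delta>n(r+h+\eta)]\to0.
\]

(b) If $\theta_A$ commutes with $\rho_A$, then $D(\theta_A\|\rho_A)\le2e$.
\end{lemma}

\begin{proof}
Choose $\psi$ with $\psi_B>0$, and let $\xi>0$ be the marginal of $M\psi$ on $B$. By the Schmidt decomposition, $\varphi=2^{-\Phi/2}M\xi^{s/2}\psi$ purifies $\theta_{RA}$. Moreover, $\varphi_B=2^{-\Phi}\xi^{1+s}$ and $\tr\varphi_B\log\xi=\avg{\log X}$.

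Fix $\delta>0$. Let $T_R$ be the joint spectral projection on which $\frac2n\log M^{\ox n}$ and $\frac1n\log\rho_R^{\ox n}$ are within $\delta$ of their means in $\varphi^{\ox n}$. Define $T_B$ in the same way from $\frac1n\log\xi^{\ox n}$. Put
\[
K_R=T_RM^{\ox n},\qquad K_B=2^{-n\Phi/2}T_B(\xi^{s/2})^{\ox n}.
\]
Then $K_RK_B\psi^{\ox n}=T_RT_B\varphi^{\ox n}$. By the law of large numbers, its distance from $\varphi^{\ox n}$ tends to zero. We have $\tr K_B^2=\tr T_B(\varphi_B\xi^{-1})^{\ox n}\le2^{-n(\avg{\log X}-\delta)}$. The definitions of $e$ and $h$ now give
\[
\|K_R\|^2\|K_B\|^2\le2^{n(2e+(1+s)\delta)},\qquad
\|K_R\rho_R^{\ox n}K_R\|\tr K_B^2\le2^{n(h+3\delta)}.
\]
For small $\delta$, Lemma~\ref{lem:filter} proves (a).

For (b), the law of large numbers provides projections $T_A$ on $A^n$ with $\tr T_A\theta_A^{\ox n}\to1$ and $\tr T_A\rho_A^{\ox n}\le2^{-n(D(\theta_A\|\rho_A)-\delta)}$. Then
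\[
1-o(1)=\|T_AK_RK_B\psi^{\ox n}\|^2\le\|K_R\|^2\|K_B\|^2\tr T_A\rho_A^{\ox n}.
\]
Letting $n\to\infty$ and then $\delta\to0$ proves (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Suppose that $E(r,c)>E>\max\{e,c+\kappa(\tau),c+\kappa(\theta_A)\}$. Replacing the target by the actual marginal on $A_1$ at most doubles the error. So for infinitely many $n$ there are schemes with cost at most $nr$, size at most $2^{nc}$, error at most $2^{-nE}$ and $\omega=\mc N(\rho_A^{\ox n})$. Lemma~\ref{lem:mean} applies to them with $b_0=O(n)$.

We claim that
\begin{equation}\label{eq:equal}
S(\tau^{\ox n})=S(\rho_A^{\ox n})+o(n).
\end{equation}
Choose $f\ge0$ and a number $a$ such that $\tr_R(f\rho_{RA})=\tau$ and $\frac12\tr\rho_Rf\log f<a<E-c$. Obtain $f_n$ from $f^{\ox n}$ by replacing all eigenvalues above $2^{2na}$ by zero, and let $\tau_n=\tr_{R^n}(f_n\rho^{\ox n})$. Then $0\le\tau_n\le\tau^{\ox n}$.

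In an eigenbasis of $f$, the numbers $\bra if\ket i\bra i\rho_R\ket i$ form a probability distribution. Under it, $\log\bra if\ket i$ has mean less than $2a$. Hence $\tr\tau_n\to1$. By Lemma~\ref{lem:mean}(a) and (c),
\[
|S(\tau^{\ox n})-S(\rho_A^{\ox n})|\le2b_0(1-\tr\tau_n)+3(2^{nc}+b_0+3)2^{n(a-E)}=o(n).
\]
This proves~\eqref{eq:equal}. The same argument applies to $\theta_A$.

Combining these facts with Lemma~\ref{lem:mean}(a),(b) and Lemma~\ref{lem:tilt}(a), we obtain
\[
n(H(\tau)-r)\le S(\tau^{\ox n})=S(\theta_A^{\ox n})+o(n)\le n(r+h+\eta)+o(n)
\]
for every $\eta>0$. This contradicts $H(\tau)-h>2r$.
\end{proof}

\begin{remark}\label{rem:ebits}
Theorem~\ref{thm:conv}, and hence Theorem~\ref{thm:plateau}, still holds if the catalyst is supplemented by any number $j$ of maximally mixed qubits that are not counted in its size. In that case $\|\omega\|\le2^{k-j}$. In the proof of Lemma~\ref{lem:mean}(c), take $\Lambda=-\log\omega-j\ge-k$, which obeys the same tail and second-moment bounds. The constant $j$ cancels, because $\Psi$ and $\tilde\Psi$ have the same marginal on $R$.
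\end{remark}

\section{Proof of the Exact Formulas}\label{sec:exact}
\subsection{Proof of Theorem~\ref{thm:zero}}
Theorem~\ref{thm:ach} gives the lower bounds. Let $E_0=E_*(r,0)$, fix $E'\in(E_0,e_1)$, and choose $s\in(0,1)$ with $e_s=E'$. It suffices to bound each reliability function by $E'$.

Put $\ell=2r+h_s+2(E'-E_0)/s$. Inserting~\eqref{eq:Hs} into~\eqref{eq:Estar} shows that $t(\ell-H_{1/(1+t)}(A))\le2E_0$ for all $t\ge0$. By~\eqref{eq:source}, there is a state $\tau$, a function of $\rho_A$, with
\begin{equation}\label{eq:tau}
H(\tau)>2r+h_s,\qquad D(\tau\|\rho_A)\le2E_0.
\end{equation}
Fix $\eta>0$ with $H(\tau)>2r+h_s+2\eta$, and put $b=n(r+h_s+\eta)$.

(a) Suppose that, for some $E>E'$ and infinitely many $n$, a scheme of cost at most $nr$ has error at most $2^{-nE}$ and target $\omega=T/m$, where $T$ is a projection of rank $m$. If $\sigma_z>2^b/m$, then $\Delta>b$ for every $y$. By Lemma~\ref{lem:tilt}(a), these $z$ have total weight $o(1)$.

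Restricting $\tau^{\ox n}$ to typical strings gives operators $\tau_n\ge0$ with
\[
\tr\tau_n\to1,\qquad\|\tau_n\|\le2^{-n(H(\tau)-\eta)},\qquad\tau_n\le2^{2nE'}\rho_A^{\ox n}.
\]
The error bound implies $\tr\mc N(\rho_A^{\ox n})(\1-T)\le2^{-2nE}$, so $\tr\mc N(\tau_n)T\to1$. On the other hand, $T\ox\1_{A_2}$ has rank at most $m2^{nr}$. Hence
\[
\tr\mc N(\tau_n)T\le o(1)+m2^{nr}\|\tau_n\|\frac{2^b}m\to0,
\]
a contradiction.

(b) Suppose that $E(r,0)>E'$. As before, we may take $\omega=\mc N(\pi_A^{\ox n})$. Then $\|\omega\|\le2^{nr}d^{-n}$. There is no catalyst, so $\Delta\ge n(\log d-r)>b$ with certainty. This contradicts Lemma~\ref{lem:tilt}(a).

(c) We first record three properties of labelled states. Taking the partial trace of $\Pi_x\rho=Q_x\rho$ shows that $\Pi_x\rho_R$ is Hermitian, so $\Pi_x$ commutes with $\rho_R$. Conjugating the same identity by the group, and using $\rho_R>0$, shows that $\Pi_x$ commutes with every $g_R$. So for a tilt $(s,Y_u)$, the state $\theta_{RA}$ is invariant under the group. It is also annihilated by $\Pi_x-Q_x$. This gives the first property:
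\begin{equation}\label{eq:lab1}
\theta_A=\tau_q\quad\text{with }q_x=\avg{\Pi_x}.
\end{equation}
In particular, $\rho_A=\tau_p$. Second, the choice $f=\sum_x(q_x/p_x)\Pi_x$ gives
\begin{equation}\label{eq:lab2}
\kappa(\tau_q)\le\tfrac12D(q\|p)=\tfrac12D(\tau_q\|\rho_A)\quad\text{for every }q.
\end{equation}
Third, by data processing under the group average, the minimizer in $I_{1+s}(R:A)$ can be taken of the form $\beta=\sum_x\beta_xQ_x$ with all $\beta_x>0$.

Both $\tau$ and $\theta_s$ are of the form $\tau_q$. By~\eqref{eq:tau}, \eqref{eq:lab2} and Lemma~\ref{lem:tilt}(b), their steering costs are at most $E'$. Theorem~\ref{thm:conv} gives $E(r,0)\le E'$.\qed

\subsection{Proof of Theorem~\ref{thm:plateau} and Corollary~\ref{cor:sharp}}
Let $g(s)$ be the function maximized in~\eqref{eq:Epi}. By~\eqref{eq:deriv} and~\eqref{eq:Hs},
\begin{equation}\label{eq:g}
g'(s)=\tfrac12(2r-\log d+h_s),\qquad g(s)=e_s+sg'(s).
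\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:plateau}]
Theorem~\ref{thm:ach} gives $E(r,c)\ge E(r,0)\ge E_\pi(r)$. For $E'\in(E_\pi(r),e_1)$, choose $s\in(0,1)$ with $e_s=E'$. Since $g(s)<e_s$, Eq.~\eqref{eq:g} gives $\log d-h_s>2r$. Theorem~\ref{thm:conv} with $\tau=\pi_A$ yields $E(r,c)\le\max\{E',c+\kappa^*\}=E'$. Now let $E'$ decrease to $E_\pi(r)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
Consider any state with $0<E_\pi(r)<e_1$. By~\eqref{eq:g}, every maximizer $s$ of $g$ lies in $(0,1)$. For a traceless Hermitian $\Sigma$ on $A$, let $\beta_a=2^{a\Sigma}/\tr2^{a\Sigma}$. Then
\begin{equation}\label{eq:stat}
\frac{\mathrm d}{\mathrm da}D_{1+s}(\rho_{RA}\|\rho_R\ox\beta_a)\Big|_{a=0}=-\tr\theta_s\Sigma.
\end{equation}
If $\theta_s\ne\pi_A$, the choice $\Sigma=\theta_s-\pi_A$ makes this negative. Therefore
\begin{equation}\label{eq:gap}
\theta_s\ne\pi_A\ \Longrightarrow\ E_\pi(r)<E_l(r).
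\end{equation}

(a) We have $E(r,0)=E_\pi(r)$ by Theorem~\ref{thm:zero}(b), so~\eqref{eq:gap} proves one direction. Suppose that $\theta_s=\pi_A$. The function $\beta\mapsto2^{sD_{1+s}(\rho\|\rho_R\ox\beta)}$ is convex~\cite{FL}, and by~\eqref{eq:stat} it is stationary at $\pi_A$. So $\pi_A$ minimizes it. The concave differentiable function of $s$ in~\eqref{eq:LY} dominates $g$, and we have just shown that it touches $g$ at an interior maximum of $g$. It thus has its global maximum there, and $E(r,\infty)\le E_\pi(r)$.

(b) Let $\rho^0=\frac12\proj{\phi^+}+\frac18\1$, where $\phi^+$ is the standard Bell state. This state is labelled with a single label. So $\theta_s=\pi_A$ for all $s$, and the functions maximized in~\eqref{eq:El} and~\eqref{eq:Epi} coincide. Its eigenvalues are not all equal, so $e_1>0$. Fix $r$ with $0<E_\pi(r)<e_1$.

On positive definite states, $e_1$, $\theta_s$, $g(s)$ and $sI_{1+s}(R:A)$ depend continuously on $\rho$, uniformly for $s\in[0,1]$. For the last quantity, use operator monotonicity and the bounds $(1-\delta)\rho\le\rho'\le(1+\delta)\rho$ for nearby $\rho'$. The map $f\mapsto\tr_R(f\rho^0)=\frac14f^T+\frac18(\tr f)\1$ is invertible and sends $\1$ to $\pi_A$. So as $\rho\to\rho^0$, the states $\pi_A$ and $\theta_s$ are steered by operators that tend to $\1$ uniformly in $s$. Hence $\kappa^*\to0$.

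It follows that on an open neighbourhood of $\rho^0$,
\[
0<E_\pi(r)<e_1,\qquad(1-\eta)E_l(r)<E_\pi(r)-\kappa^*,\qquad r-\tfrac12I_2(R:A)<E_l(r).
\]
The last inequality holds at $\rho^0$ because $s=1$ does not maximize $g$. By concavity it implies $r<R_{\rm critical}$. By Theorem~\ref{thm:plateau}, it remains to show that the open subset on which $E_\pi(r)<E_l(r)$ is nonempty.

Take $\rho^\delta=\rho^0+\delta\,\1\ox\Sigma$ with $\Sigma=\operatorname{diag}(1,-1)$. Its marginal on $R$ is maximally mixed. So $\tr\theta_s\Sigma$ is a positive multiple of $\frac{\mathrm d}{\mathrm d\delta}\tr(\rho^\delta)^{1+s}$. For $s>0$, this trace is strictly convex in $\delta$ and stationary at $0$. Thus $\theta_s\ne\pi_A$ for all $s>0$ and small $\delta\ne0$, and~\eqref{eq:gap} applies.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:labelled}}
\emph{Achievability.} Fix $E<W(r,c)$, and let $\mc B=\{q:c+\frac12D(q\|p)\le E\}$. Put $\ell=\max_{q\in\mc B}H(\tau_q)$, or $\ell=0$ if $\mc B$ is empty. By the definition of $W$, we have $G(q,\ell)>E$ for all $q\in\mc B$.

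Let $Q_q$ be the sum of $Q_{x_1}\ox\cdots\ox Q_{x_n}$ over the strings of type $q$. The standard type bounds give
\[
\tr Q_q\le2^{nH(\tau_q)},\qquad\tr Q_q\rho_A^{\ox n}\le2^{-nD(q\|p)}.
\]
Since $\Pi_x\rho=Q_x\rho$, the factor $(2^{Y_u/(2+2s)})^{\ox n}$ acts on $Q_q\rho^{\ox n}$ as a scalar. With~\eqref{eq:holder}, this gives
\begin{equation}\label{eq:Z3}
Z_s(Q_q\rho^{\ox n}Q_q)\le2^{n(\Phi(s,Y_u)-\sum_xq_xu_x)}\quad\text{for all }s,u.
\end{equation}

Apply Proposition~\ref{prop:oneshot} to $\{Q_q\}$ with $\bar\ell=\lceil n\ell\rceil$ and the parameters~\eqref{eq:param}. For $q\in\mc B$, take $\ell_q=\bar\ell$. By~\eqref{eq:Z3}, this type contributes at most $\poly(n)2^{-2nE}$ to the first sum. For $q\notin\mc B$, take $\ell_q=\lceil\log\tr Q_q\rceil$. Such a type has probability at most $2^{-2n(E-c)}$. For $\beta=\sum_x\beta_xQ_x$, the operator $\beta^{\ox n}$ is scalar on $Q_q$, so~\eqref{eq:Z2} holds. The total error is at most $\poly(n)(2^{-nE}+2^{-nE_l(r)})$.

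\emph{Converse.} We first show that $r<R_{\rm critical}$. Otherwise $s=1$ is a maximizer in~\eqref{eq:El}. Let $\beta=\sum_x\beta_xQ_x$ be optimal for $I_2(R:A)$, and put $u_x=-\log\beta_x$. The function
\[
\tilde g(s)=s\Big(r-\frac12D_{1+s}(\rho\|\rho_R\ox\beta)\Big)=sr-\frac12\Phi(s,sY_u)
\]
then attains its maximum over $[0,1]$ at $s=1$. By~\eqref{eq:deriv} for the tilt $(1,Y_u)$, we get $E_l(r)=\tilde g(1)=e+\tilde g'(1)\ge E_{\rm critical}$, contrary to the hypothesis. So~\eqref{eq:LY} gives $E(r,c)\le E_l(r)$.

It remains to treat the case $W(r,c)<E_l(r)$. Fix $E'\in(W(r,c),E_{\rm critical})$, and choose $q,q'$ for which all three terms in the definition of $W$ are below $E'$. For $s\in[0,1]$, we have $\tr X^{1+s}\ge(\tr X)^{1+s}/|RA|$ and $\tr X\ge p_x2^{u_x/(1+s)}$. Hence
\begin{equation}\label{eq:coercive}
\Phi(s,Y_u)\ge\max_xu_x-C
\end{equation}
for a constant $C$. So $G$ is finite. It is also convex in $q$ and Lipschitz in $\ell$. After mixing $q$ slightly with $p$, we may assume that $q$ has full support. We can then choose $\ell<H(\tau_{q'})$ with $G(q,\ell)<E'$.

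The objective in~\eqref{eq:G} does not change when a constant is added to all the $u_x$. By~\eqref{eq:coercive} and the full support of $q$, it therefore has a maximizer $(s,u)$. Stationarity in $u$, together with~\eqref{eq:deriv} and~\eqref{eq:lab1}, gives $\theta_A=\tau_q$ and
\[
G(q,\ell)=e+\frac s2(2r-\ell+h).
\]
Here $2r-\ell+h$ is the derivative in $s$ of the expression in braces in~\eqref{eq:G}. If $s=1$, this derivative is nonnegative, and $G(q,\ell)\ge e\ge E_{\rm critical}$, which is false. So $s<1$, the derivative is nonpositive, and it vanishes unless $s=0$. It follows that
\[
e=G(q,\ell)<E',\qquad H(\tau_{q'})-h>\ell-h\ge2r.
\]
Theorem~\ref{thm:conv} and~\eqref{eq:lab2} give $E(r,c)\le E'$. Letting $E'$ decrease to $W(r,c)$ completes the proof.\qed

\section{Discussion}\label{sec:disc}
The size of the catalyst affects the reliability function of decoupling. Below the critical rate, a number of catalyst qubits inversely proportional to the error always suffices to reach the exponent of~\cite{LY}, and no smaller power of the inverse error suffices for all states. Several questions remain.
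\begin{enumerate}
\item What is $E(r,0)$ for a general state? It is not always $E_*(r,0)$, since for a product state $E(r,0)=\infty$ while $E_*(r,0)\le r$. Theorem~\ref{thm:conv} suggests that the answer depends on how much the reference can learn about the spectrum of $A^n$.
\item Is $E(r,c)$ continuous at $c=0$? More generally, can a catalyst of polynomially many qubits improve the exponent?
\item All our exact formulas are restricted to values below a critical one. We have not addressed the high-rate regime.
\end{enumerate}

\end{document}
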